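# The Exact Minimax Delay of Sequential Change Point Detection via Noise Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential change detectors are often trained on a finite reference sample, yet their classical performance limit assumes known densities. This paper determines the corresponding limit for trained detectors. For weak changes of Sobolev smoothness, we find the minimax detection delay, including its leading constant, for every reference sample size above the detectability threshold. We treat the offline setting, with reference data from both distributions, and the online setting, with pre-change data only. The limit is attained by combining the densities fitted by denoising score matching at several noise levels. The lower bound holds for all procedures and follows from an optimal transport coupling of two posterior distributions. When reference data are scarce, we obtain closed forms for the delay and the noise scale, and show that online detection takes at least twice as long as offline detection.

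## I. Introduction

A sequential change detector watches a data stream and must raise an alarm soon after its distribution changes, while rarely doing so before. If the pre- and post-change densities $p_0,p_1$ are known, the smallest delay at average run length $\gamma$ is asymptotically $\log\gamma/\mathrm{KL}(p_1\|p_0)$, and CUSUM attains it [1], [2]. In applications such as seismic monitoring, however, the change is weak and the densities must be learned from a finite record.

Zhou, Xie, Peng and Zhu [3] proposed to learn them by injecting Gaussian noise and applying denoising score matching, either offline or online. They bound the delay in terms of an assumed score error, which must be smaller than the change itself, and they leave the optimal noise scale as an open problem. Behind that problem lies a more basic one: what is the smallest delay that any detector can achieve with $n$ reference samples?

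In this paper, we answer this question for changes of $L^2$ size $\varepsilon\to0$ in a Sobolev ball of smoothness $\beta$ and radius $R$ on $\mathbb R^d$. The answer is simplest when $n$ is large enough to test for such a change but too small to estimate it. For large $\gamma$, the offline and online minimax delays then satisfy

$$
W^*_{\rm off}\sim\frac{4R^{d/\beta}\log\gamma}{C_{\beta,d}\;n\,\varepsilon^{4+d/\beta}},\qquad
W^*_{\rm on}\sim W^*_{\rm off}+\sqrt{(W^*_{\rm off})^2+nW^*_{\rm off}}, \tag{1}
$$

with an explicit constant $C_{\beta,d}$.

We make three contributions. (*i*) We prove a lower bound that is sharp for all sample sizes above the testing threshold, in every fixed dimension and for every $\beta>0$. (*ii*) We attain it by noise injection, with a filter that, in the offline setting, passes from Ermakov's testing filter to Pinsker's estimation filter. (*iii*) In the regime of (1) and for $\beta\ge1$, we show that the guarantee for a single noise level is best at $\sigma^*=\sqrt{d/2}\,(\varepsilon/R)^{1/\beta}$, and we compute its efficiency.

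**Related work.** Score-based CUSUM was introduced for known unnormalized models in [4]. The detector of [5] integrates the scores of noise-injected samples over noise levels; its guarantees assume that the stream follows the empirical distributions. First-order optimality for fixed unknown distributions is established in [6], where $p_0$ is known, and in [7], where the change occurs late. In both, learning costs nothing to first order. Kernel scan statistics like our online statistic appear in [8], and the training-conditional false alarm guarantee that we use appears in [9].

The closest results concern likelihood-free hypothesis testing at a fixed sample size [10], [11]. They identify, up to constant factors, the tradeoff between reference and test samples that appears in the first formula of (1). The order $\varepsilon^{1/\beta}$ of the best Gaussian bandwidth is also known for testing [12]. Sharp constants are classical for estimation [13] and for testing a known null [14], and we borrow their use of Gaussian priors. To our knowledge, the sharp delay of trained detectors and the posterior coupling that yields it are new.

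## II. Problem Setup

We observe independent $x_1,x_2,\ldots\in\mathbb R^d$, with density $p_0$ before an unknown time $\nu$ and $p_1$ from then on. Reference datasets $\mathcal D_0,\mathcal D_1$ hold $n$ samples each from $p_0,p_1$, independent of each other and of the stream. The detector receives $\mathcal D=(\mathcal D_0,\mathcal D_1)$ in the *offline* setting and $\mathcal D=\mathcal D_0$ in the *online* setting.

A procedure maps $\mathcal D$ to a stopping time $T$. It may be randomized by appending independent seeds to the data. Its performance is measured by

$$
\mathrm{ARL}=\mathbb E_\infty[T\mid\mathcal D],\qquad
\mathrm{WADD}=\sup_{\nu\ge1}\operatorname*{ess\,sup}_{x_1,\dots,x_{\nu-1}}\mathbb E_\nu\big[(T-\nu+1)^+\mid\mathcal D,x_1,\dots,x_{\nu-1}\big].
$$

Let $\mathcal F$ be the Fourier transform. Frequency integrals are taken against $d\omega/(2\pi)^d$, and $|f|_\beta^2=\int|\omega|^{2\beta}|\mathcal Ff|^2$. Writing $f=p_1-p_0$, we consider the class

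$$
\mathcal P=\{(p_0,p_1):\ p_0,p_1\le1,\ \|f\|_2\ge\varepsilon,\ |f|_\beta\le R,\ \|f\|_\infty\le\rho\}.
$$

The densities need not be smooth, compactly supported or bounded below. Any other upper bound reduces to $1$ by rescaling $x$. We fix $d$ and $\beta,R>0$, and let $\varepsilon\to0$ and $\rho\to0$ with $\rho\ge\sqrt\varepsilon$. Both $n$ and $\gamma$ may depend on $\varepsilon$.

Fix $\delta\in(0,1/2)$. The *minimax delay* $W^*$ is the infimum of all $W$ for which some procedure satisfies

$$
\mathbb P_{\mathcal D}(\mathrm{ARL}\ge\gamma)\ge1-\delta\quad\text{and}\quad\mathbb P_{\mathcal D}(\mathrm{WADD}\le W)\ge1-\delta
$$

for every pair in $\mathcal P$.

The length scale of the change, its effective dimension, and the sample sizes for testing and estimating it are

$$
\ell=(\varepsilon/R)^{1/\beta},\qquad k=\ell^{-d},\qquad n_{\rm test}=\sqrt k/\varepsilon^2,\qquad n_{\rm est}=k/\varepsilon^2 .
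$$

## III. Proposed Method

We first describe what denoising score matching learns, and then build the detector from it.

### A. Preliminaries

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathbf I)$ and $\widehat P_i$ the empirical measure of $\mathcal D_i$. Over all vector fields, the denoising score matching objective on $\mathcal D_i$, averaged over the injected noise, is minimized by $\nabla\log(\varphi_\sigma*\widehat P_i)$ [15]. The fitted density at noise level $\sigma$ is therefore $\varphi_\sigma*\widehat P_i$. We combine these densities linearly.

**Definition 1.** A *filter* is a function $\lambda(\omega)=\sum_{j=1}^La_j\exp(-j\sigma^2|\omega|^2/2)$ with real weights and $0\le\lambda<1$. Its *kernel* is $K=\sum_ja_j\varphi_{\sigma\sqrt j}$.

For finite signed measures $P,P'$, put $\langle P,P'\rangle_K=\iint K(x-y)P(dx)P'(dy)$ and $\|P\|_K^2=\langle P,P\rangle_K$.

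### B. Proposed Method: Noise-Injected Scan

The detector computes a statistic $Z$ on windows $x_1,\dots,x_w$. Let $\alpha>0$ be a small constant.

In the offline setting, let $G=K*(\widehat P_1-\widehat P_0)$ and $Z=\sum_{t\le w}\Delta(x_t)$, where

$$
\Delta(x)=\log\Big(1+G(x)+\tfrac12G(x)^2\Big)-\int G\,d\widehat P_0-\Big(\tfrac12+\alpha\Big)\|G\|_2^2-\frac{K(0)}n. \tag{2}
$$

The last term corrects for using $\mathcal D_0$ both to fit $G$ and to center it.

In the online setting, let $\widehat P$ be the empirical measure of the window and set

$$
Z=\frac w2\|\widehat P-\widehat P_0\|_K^2-\int\Big[\frac w{2n}\frac{\lambda}{1-\lambda}-\frac12\log(1-\lambda)\Big]. \tag{3}
$$

To keep local clusters of points from causing false alarms, we replace this value by $-\infty$ unless

$$
\Big\|K*\sum_{i\le t}(\delta_{x_i}-\widehat P_0)\Big\|_\infty\le\alpha w\quad\text{for all }t\le w. \tag{4}
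$$

**Algorithm 1** (Noise-injected scan). *Input:* data $\mathcal D$, filter $\lambda$, window $w$, stride $b$, threshold $\tau$.

1. Fit the reference data at the noise levels $\sigma\sqrt j$, $j\le L$, and form $K*\widehat P_i$.
2. At each time $t\ge w$ divisible by $b$, compute $Z$ on the last $w$ observations.
3. Stop the first time that $Z\ge\tau$.

## IV. Theoretical Analysis

This section gives the minimax delay in both settings and then specializes it to scarce reference data. All proofs are in Appendix A.

For $0\le g<1$, define the cost $c(g)$ in the two settings by

$$
c_{\rm off}(g)=\frac wn\big(1-\sqrt{1-g}\big)^2,\qquad
c_{\rm on}(g)=\frac w{2n}\frac{g^2}{1-g}-\frac{g+\log(1-g)}2 .
$$

With $g_{\mu,J}(\omega)=\mu\,(1-(|\omega|/J)^{2\beta})_+$, the *information in $w$ observations* is

$$
I(w)=\sup_{0\le\mu\le1,\ J>0}\Big\{\frac{w\mu}2\big(\varepsilon^2-R^2J^{-2\beta}\big)-\int c(g_{\mu,J})\Big\}. \tag{5}
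$$

Let $w_*$ be the unique solution of

$$
I(w_*)=\log(\gamma/w_*). \tag{6}
$$

**Assumption 1.** $n/n_{\rm test}\to\infty$ and $\gamma/w_*\to\infty$.

The second condition says that the run length is long compared with the delay. Proposition 1 below explains the first.

We begin with the performance of a given filter. Put $m=n$ offline and $m=\min(n,w)$ online, and let $\mu_0=\min(1,m/n_{\rm est})$. Call a family of filters *admissible* if $\sigma/\ell$ is constant, $L$ and $|a_j|/\mu_0$ are bounded, and $\sup\lambda$ is bounded away from $1$. Let $g_\lambda=2\lambda-\lambda^2$ offline and $g_\lambda=\lambda$ online, and define

$$
I_\lambda(w)=\frac w2\inf_{v\in\mathcal V}\int g_\lambda v-\int c(g_\lambda),\qquad
\mathcal V=\Big\{v\in L^1:\ v\ge0,\ \int v\ge\varepsilon^2,\ \int|\omega|^{2\beta}v\le R^2\Big\}.
$$

**Lemma 1.** Fix $\eta\in(0,1)$. Suppose that $n/n_{\rm test}\to\infty$, that $I(w)\to\infty$, and that $\lambda$ is admissible with $I_\lambda(w)\ge\log(\gamma/w)+3\eta I(w)$. Take $b=\lceil\eta w\rceil$, $\tau=\log(2\gamma/b)+\eta I(w)$, and $\alpha$ small enough. Then, with probability $1-o(1)$ uniformly over $\mathcal P$, Algorithm 1 has $\mathrm{ARL}\ge\gamma$ and $\mathrm{WADD}\le(1+2\eta)w$.

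Our main results show that no procedure improves on the best filter.

**Theorem 1** (Minimax WADD, offline). Under Assumption 1 with $c=c_{\rm off}$,

$$W^*_{\rm off}=(1+o(1))\,w_*.$$

For every $\eta>0$, Algorithm 1 with statistic (2) and an admissible filter attains the delay $(1+\eta)w_*$.

The filter approximates $1-\sqrt{1-g_{\mu,J}}$ at the maximizer of (5). As $\mu\to0$, this becomes proportional to Ermakov's filter $(1-(|\omega|/J)^{2\beta})_+$. At $\mu=1$, it equals Pinsker's filter $(1-(|\omega|/J)^\beta)_+$.

**Theorem 2** (Minimax WADD, online). Under Assumption 1 with $c=c_{\rm on}$,

$$W^*_{\rm on}=(1+o(1))\,w_*.$$

For every $\eta>0$, Algorithm 1 with statistic (3) and an admissible filter attains the delay $(1+\eta)w_*$.

Both lower bounds cover procedures that keep learning from the entire stream. The idea is that a valid detector must control false alarms under most densities $p_0'$ drawn from the posterior of $p_0$. We may couple this draw with $p_1$ in any way, so we transport it as close to $p_1$ as possible. The delay is then at least that of a change from $p_0'$ to $p_1$.

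**Corollary 1** (Scarce reference data). Suppose $n_{\rm test}\ll n\ll n_{\rm est}$ and $\log\gamma\gg\log(1/\varepsilon)$.

(a) The formulas (1) hold with

$$
C_{\beta,d}=2(4\pi)^{d/2}\,\Gamma\Big(\frac d2+1\Big)\frac{d+2\beta}{d+4\beta}\Big(\frac d{d+4\beta}\Big)^{d/(2\beta)} .
$$

(b) Let $\beta\ge1$. With the single noise level $\sigma=t\ell$, for fixed $t>0$, Algorithm 1 attains the delays (1) with $C_{\beta,d}$ replaced by $(4\pi t^2)^{d/2}\exp(-t^2)$. This constant is largest at

$$
\sigma^*=\sqrt{d/2}\;(\varepsilon/R)^{1/\beta},
$$

where it equals $(2\pi d/\mathrm e)^{d/2}$.

Both parts remain true without the constraint $\|f\|_\infty\le\rho$.

**Remark.** The scale $\sigma^*$ depends on neither $n$ nor $\gamma$, and is the same in both settings. The delays differ, however: by (1), the online delay is asymptotically at least twice the offline delay, however large $\gamma$ is. By contrast, the two bounds of [3], which assume accurate scores, agree at large thresholds.

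Below the testing threshold, no detector does essentially better than stopping at the fixed time $\lceil\gamma\rceil$.

**Proposition 1.** If $n/n_{\rm test}\to0$, then $W^*\ge\gamma$ in both settings for all small $\varepsilon$.

## V. Numerical Illustration

The table evaluates $(2\pi d/\mathrm e)^{d/2}/C_{\beta,d}$. This is the ratio of the minimax offline delay to the delay guaranteed at the single level $\sigma^*$. The entries come from the formulas of Corollary 1, not from simulation.

| | $d=1$ | $d=2$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| $\beta=1$ | 0.90 | 0.83 | 0.72 | 0.55 |
| $\beta=2$ | 0.75 | 0.69 | 0.61 | 0.49 |

One noise level comes close to the limit in low dimension. The improvement offered by several levels grows with the dimension.

## VI. Conclusion

This paper determines the minimax delay of change detection from finite reference data, and shows that noise injection attains it both offline and online. The cost of not knowing the pre-change density is a transport cost between posteriors.

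The results have several limitations. The dimension is fixed, the tuning uses $(\beta,R,\varepsilon)$, and the offline datasets have equal sizes. The lower bound relies on the worst-case history in WADD. It applies to the neural Hyvärinen-score detector of [3], but we do not claim that this detector attains it: ours uses the exact minimizer of the denoising objective and a different statistic.

## Appendix A. Detailed Proofs for Section IV

We first prove four technical lemmas (Lemmas 2–5), and then the results of Section IV in order. Write

$$s=\mu_0\varepsilon^2,\qquad \Phi_N(u)=\frac{Nu^2}{1+Nu}.$$

Note that $k\Phi_m(\varepsilon^2/k)\asymp s$ and $\mu_0k/m\le\varepsilon^2$. Implied constants may depend on $d,\beta,R$ and on auxiliary constants already fixed. They do not depend on $\varepsilon,n,w,\gamma$ or the pair of densities.

### Technical lemmas

For $v\ge0$, let $e(v)=\sup_{0\le g<1}\{wgv/2-c(g)\}$. Differentiation gives

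$$
e_{\rm off}(v)=\frac{wv^2}{2(v+2/n)},\qquad e_{\rm on}(v)=\min_{y,z\ge0,\ y+z=v}\{e_1(z)+e_2(y)\},
$$

where

$$
e_1(z)=\frac w{2n}\big(\sqrt{1+nz}-1\big)^2,\qquad e_2(y)=\frac{wy-\log(1+wy)}2 .
$$

Here $e_1,e_2$ are the same transforms of the two terms of $c_{\rm on}$. The minimum is attained when $wz/2$ and $wy/2$ are the derivatives of those terms at the maximizing $g$.

The functions $x^2/(x+2)$, $(\sqrt{1+x}-1)^2$ and $x-\log(1+x)$ are convex, increasing and comparable to $x^2/(1+x)$. Their ratios to $x^2$ decrease. Consequently

$$e\asymp w\Phi_m,\qquad e_1\asymp w\Phi_n,\qquad e_2\asymp w\Phi_w, \tag{7}$$

and multiplying $v$ or $w$ by $t\ge1$ multiplies $e(v)$ by a factor in $[t,t^2]$.

**Lemma 2.**

(i) $I(w)=\inf_{v\in\mathcal V}\int e(v)\asymp ws$, and $tI(w)\le I(tw)\le t^2I(w)$ for $t\ge1$. The supremum (5) is attained with $\mu\asymp\mu_0$ and $J>1/\ell$.

(ii) For each $\eta>0$, some admissible filter has $I_\lambda(w)\ge(1-\eta)I(w)$.

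(iii) For each $\eta>0$, there are a constant $\eta'>0$ and an even function $0\le v\lesssim\varepsilon^2/k$, supported in $|\omega|\lesssim1/\ell$, such that

$$\int v\ge(1+\eta')\varepsilon^2,\qquad\int|\omega|^{2\beta}v\le(1-\eta')R^2,\qquad\int e(v)\le(1+\eta)I(w).$$

*Proof.* (i) The minimization is convex, with two strictly feasible linear constraints. By Lagrange duality, its value is

$$
\max_{\mu,\kappa\ge0}\Big\{\frac w2(\mu\varepsilon^2-\kappa R^2)-\int\sup_{v\ge0}\Big[\frac w2(\mu-\kappa|\omega|^{2\beta})v-e(v)\Big]\Big\}.
$$

With $g=\mu-\kappa|\omega|^{2\beta}$, the inner supremum is $0$ for $g\le0$, $c(g)$ for $0\le g<1$, and infinite for $g>1$. Substituting $\kappa=\mu J^{-2\beta}$ gives (5). The scaling in $w$ follows from that of $e$. In particular, (6) has a unique solution.

Every $v\in\mathcal V$ has mass at least $\varepsilon^2/2$ in the ball of radius $2^{1/(2\beta)}/\ell$. Jensen's inequality and (7) give $I\gtrsim ws$. Taking $v$ uniform on the ball of radius $1/\ell$ gives $I\lesssim ws$.

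At the maximizer, the first term of (5) is at least $I$, so $\mu\gtrsim\mu_0$ and $J>1/\ell$. It also exceeds the second term. Since $c(g)\ge wg^2/(4m)$, we get $\mu^2k/m\lesssim\mu\varepsilon^2$, and hence $\mu\lesssim\mu_0$.

(ii) Replace the maximizer by $\mu'=(1-\eta)\mu$ and $J'=\min(J,\eta^{-1/(2\beta)}/\ell)$. This loses $O(\eta)I$ in (5). Define $\lambda^\circ\in[0,1-\eta]$ by $g_{\lambda^\circ}=g_{\mu',J'}$. Every $v\in\mathcal V$ satisfies $\int g_{\mu',J'}v\ge\mu'(\varepsilon^2-R^2J'^{-2\beta})$, so $I_{\lambda^\circ}\ge(1-O(\eta))I$.

As functions of $x=\exp(-\ell^2|\omega|^2/2)\in[0,1]$, the ratios $\lambda^\circ/(\mu_0x)$ vanish near $0$, and are uniformly bounded and equicontinuous. For any $\eta_1>0$, Bernstein polynomials of a fixed degree approximate them within $\eta_1$. Adding $\eta_1$ and multiplying by $\mu_0x$ gives, for small $\eta_1$, an admissible filter with

$$\lambda^\circ\le\lambda\le\lambda^\circ+2\eta_1\mu_0x .$$

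The first term of $I_\lambda$ does not decrease. The second grows by at most $C_\eta\eta_1(w/m)\mu_0^2k\lesssim C_\eta\eta_1I$. Take $\eta_1$ small and rescale $\eta$.

(iii) Start from a near-minimizer of mass $\varepsilon^2$. Symmetrize it, remove the part where $|\omega|>1/(\eta_1\ell)$, and convolve with the uniform law on the ball of radius $\eta_1/\ell$. None of these steps increases $\int e(v)$. The result has the required bound and support, and meets both constraints up to factors that tend to $1$ as $\eta_1\to0$.

Now pass to $t^{d+\beta}v(t\omega)$ with $t>1$. The mass, the Sobolev integral and the cost are multiplied by $t^\beta$, $t^{-\beta}$ and at most $t^{d+2\beta}$, respectively. Choose $t$ near $1$ and then $\eta_1$ small. ∎

**Lemma 3.** Suppose $m/n_{\rm test}\to\infty$. Let $\xi=N^{-1}\sum_{i\le N}(\delta_{x_i}-p)$, where $N\ge m$ and the $x_i$ are i.i.d. with density $p\le1$. Let $\xi'$ be an independent measure of the same form, with sample size $N'\ge m$.

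(i) If $M$ is a continuous positive definite convolution kernel with $\|M\|_1\lesssim\mu_0$ and $\|M\|_2\lesssim\mu_0\sqrt k$, then

$$\|\xi\|_M^2=\frac{M(0)}N+o_P(s),\qquad\langle\xi,\xi'\rangle_M=o_P(s),\qquad\langle f,\xi\rangle_M=o_P(s+\|M*f\|_2^2).$$

(ii) The kernel of an admissible filter satisfies the norm bounds in (i), and $\max_{t\le N}\|K*\sum_{i\le t}(\delta_{x_i}-p)\|_\infty=o_P(N)$.

*Proof.* (i) The diagonal terms of $\|\xi\|_M^2$ sum to $(M(0)+O(\|M\|_1))/N$. The off-diagonal terms form a degenerate U-statistic with variance at most $2\|M\|_2^2/N^2$. The two inner products are centered, with variances at most $\|M\|_2^2/(NN')$ and $\|M*f\|_2^2/N$. Finally, $\mu_0\sqrt k/m=o(s)$ and $ms\to\infty$.

(ii) The norm bounds follow from those of $\varphi_\sigma$. Fix $q>\max(2,d/\beta)$ and write $K=K'*\varphi$ with $\varphi=\varphi_{\sigma/\sqrt2}$. Then $\|K'\|_{q/(q-1)}\lesssim\mu_0k^{1/q}$. Rosenthal's inequality at each point gives

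$$
\mathbb E\Big\|\varphi*\sum_{i\le N}(\delta_{x_i}-p)\Big\|_q^q\lesssim\int\big[(N\varphi^2*p)^{q/2}+N\varphi^q*p\big]dx\lesssim(Nk)^{q/2}+Nk^{q-1}.
$$

By the inequalities of Hölder and Doob, the maximum divided by $N$ is

$$O_P\big(\mu_0k^{1/q}[(k/N)^{1/2}+(k/N)^{1-1/q}]\big)=O_P(k^{1/q}\varepsilon)=o_P(1).\qquad∎$$

We next construct the priors. Fix $h\in(0,1)$ and a cube $Q$ of volume $1/h$. We also write $h$ for the uniform density on $Q$. Fix a smooth $\chi$ supported in $Q$ with $0\le\chi\le1$ and $\|\chi\|_2=1$.

Let $\psi_j$, $j\in\mathbb Z^d$, be the real trigonometric orthonormal basis of $L^2(Q)$, with frequencies $\omega_j$. Take $v$ from Lemma 2(iii), and let $v_j$ be its average over the lattice cell centered at $\omega_j$. Each cell has measure $h$, so Jensen's inequality gives

$$\sum_je(v_j)\le h^{-1}\int e(v). \tag{8}$$

For a sequence $0\le u_j\lesssim v_j$, let $\mathcal G(u)$ be the Gaussian law of

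$$\theta=\chi\,(Y-\langle Y,\chi\rangle\chi),\qquad Y=\sum_j\sqrt{u_j}\,\Xi_j\psi_j,\qquad\Xi_j\overset{\rm iid}\sim\mathcal N(0,1).$$

Let $U$ be its covariance operator, $\bar u=\max_ju_j$, and $\varepsilon_1=\varepsilon^{2/3}$.

**Lemma 4.** Let $\theta\sim\mathcal G(u)$.

(i) $\int\theta=0$ and $\operatorname{Var}\theta(x)\lesssim k\bar u$. The operator $U$ has rank $O(k)$, and its ordered eigenvalues are at most the ordered $u_j$.

(ii) $\mathbb P(\|\theta\|_\infty>\varepsilon_1)\le\exp(-\varepsilon^{-1/2})$ for small $\varepsilon$.

(iii) If $u_j=v_j$, then $\|\theta\|_2\ge\varepsilon$ and $|\theta|_\beta\le R$ with probability $1-o(1)$.

*Proof.* Part (i) holds because $\|\chi\|_2=1$, only $O(k)$ of the $u_j$ are nonzero, and $Y\mapsto\theta$ is a contraction on $L^2(Q)$.

For (ii), $Y$ is a trigonometric polynomial of degree $O(1/\ell)$ with pointwise variance $O(\varepsilon^2)$. By Bernstein's inequality for its gradient, $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ on a grid of size $O(k)$. A union bound finishes the argument.

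For (iii), $Y$ is stationary because $v$ is even, and

$$\mathbb E|\mathcal F(\chi Y)(\omega)|^2=h\sum_jv_j|\mathcal F\chi(\omega-\omega_j)|^2 .$$

Since $|\mathcal F\chi|^2$ is a fixed, rapidly decaying probability density,

$$\mathbb E\|\chi Y\|_2^2=\int v,\qquad\mathbb E|\chi Y|_\beta^2=\int|\omega|^{2\beta}v+o(1).$$

These Gaussian quadratic forms have largest eigenvalues $O(\varepsilon^2/k)$ and $O(1/k)$, hence variances $O(\varepsilon^4/k)$ and $O(1/k)$. The correction $\langle Y,\chi\rangle\chi^2$ is negligible, since its coefficient is $O_P(\varepsilon/\sqrt k)$. ∎

To obtain densities we truncate. Let $\mathcal G^\circ(u)$ have density proportional to $\vartheta^2$ with respect to $\mathcal G(u)$, where

$$\vartheta(\theta)=\min\{1,(2-\|\theta\|_\infty/\varepsilon_1)_+\}.$$

This law is symmetric and supported on $\|\theta\|_\infty\le2\varepsilon_1$. Its density is at most $1+o(1)$, so its total variation distance from $\mathcal G(u)$ is $o(1)$.

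The next lemma approximates the posterior in the $L^2$ Wasserstein distance $\mathsf W_2$. It holds even when $N$ is much smaller than $k$.

**Lemma 5.** Let $q$ be a density on $Q$ with $|q-h|\lesssim\varepsilon_1$, and suppose $k\Phi_N(\bar u)\lesssim s$. Draw $\theta\sim\mathcal G^\circ(u)$, and then $N$ samples from $p=q+\theta$, with empirical measure $\widehat P$. Let $\Pi$ be the posterior law of $\theta$, and put

$$a=h/N,\qquad H=U(U+a)^{-1},\qquad\Sigma=aH,\qquad\bar\theta=H(\widehat P-q).$$

Uniformly in $N\ge1$ and $q$:

(i) $\mathbb E\,\mathsf W_2^2(\Pi,\mathcal N(\bar\theta,\Sigma))=o(s)$;

(ii) $\mathbb E\bar\theta=0$ and $\|\operatorname{Cov}\bar\theta\|\lesssim s/k$;

(iii) $\mathbb E\big(\|\bar\theta\|_2^2-\operatorname{tr}U^2(U+a)^{-1}\big)_+=o(s)+O(s/\sqrt N)$.

*Proof.* We work in the finite-dimensional range of $U$.

(i) The Gaussian transport and log-Sobolev inequalities [16, Chs. 21–22], applied after whitening, give

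$$\mathsf W_2^2(\Pi,\mathcal N(\bar\theta,\Sigma))\le\|\Sigma\|\ \mathbb E_\Pi\Big\|\Sigma^{1/2}\nabla\log\frac{d\Pi}{d\mathcal N(\bar\theta,\Sigma)}\Big\|_2^2 .$$

Fisher information is used similarly to bound posterior errors in [17]. As $\Sigma^{-1}=U^{-1}+N/h$, the gradient equals $2\nabla\log\vartheta+B$, where for $\psi$ in the range of $U$,

$$\langle B,\psi\rangle=\sum_{i\le N}\psi(x_i)\Big(\frac1{p(x_i)}-\frac1h\Big)+\frac Nh\int\psi p .$$

After averaging over the data, we may regard $\theta$ as drawn from the prior and the $x_i$ from $p$. Since $\int\psi=0$, the variable $\langle B,\psi\rangle$ has conditional mean exactly zero. Its variance is $O(N\varepsilon_1^2\|\psi\|_2^2)$. Using $\|\Sigma\|\lesssim\bar u/(1+N\bar u)$, the contribution of $B$ is at most a constant times

$$\varepsilon_1^2Nk\|\Sigma\|^2\lesssim\varepsilon_1^2k\Phi_N(\bar u)=o(s).$$

Since $\Sigma\preceq U$, the contribution of $\vartheta$ is at most a constant times

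$$\mathbb E_{\mathcal G(u)}\|U^{1/2}\nabla\vartheta\|_2^2\lesssim\varepsilon_1^{-2}k\bar u\,\exp(-\varepsilon^{-1/2}).$$

This is $o(s)$, because $s\ge\varepsilon^4/k$.

(ii) Write $\bar\theta=H\theta+H\xi$ with $\xi=\widehat P-p$. Given $\theta$, the term $H\xi$ is centered with covariance at most $\|p\|_\infty H^2/N$. Also $\theta$ is centered with covariance at most $2U$. The claim follows from

$$\|H\|^2(\bar u+1/N)\lesssim\Phi_N(\bar u)\lesssim s/k. \tag{9}$$

(iii) Expand $\|\bar\theta\|_2^2$ and apply (9) to each term.

- The term $\|H\theta\|_2^2$ has mean squared deviation $O(s^2/k)$ from $\operatorname{tr}H^2U$. This holds under $\mathcal G(u)$, and hence under $\mathcal G^\circ(u)$.
- The cross term has second moment $O(k\bar u\|H\|^4/N)=O(s^2/k)$.
- Given $\theta$, the term $\|H\xi\|_2^2$ has mean at most $a\operatorname{tr}H^2+O(\varepsilon_1s)$. Its off-diagonal part has variance $O(k\|H\|^4/N^2)=O(s^2/k)$. Since $H^2\preceq\|H\|U/a$, we have $\|H\delta_x\|_2^2\lesssim N\|H\|k\bar u\lesssim Ns$. Its diagonal part therefore has variance $O(s^2/N)$.

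Finally, $H^2(U+a)=U^2(U+a)^{-1}$. ∎

### Proof of Lemma 1

Write $I=I(w)$, and let $\mathbb E_i,\mathbb P_i$ refer to a window drawn from $p_i$, given $\mathcal D$. It suffices to show that, with probability $1-o(1)$ over $\mathcal D$,

$$\mathbb E_0\exp Z\le\exp(\eta I),\qquad\mathbb P_1(Z\ge I_\lambda-\eta I)\ge1-o(1). \tag{10}$$

Indeed, by the first bound, each pre-change window raises an alarm with probability at most $b/(2\gamma)$. Thus $\mathbb P_\infty(T\le t)\le t/(2\gamma)$, and $\mathrm{ARL}\ge\gamma$. Also $I_\lambda-\eta I\ge\tau$ for small $\varepsilon$. Any $w+b$ consecutive observations contain a tested window, so $\mathrm{WADD}\le(w+b)/(1-o(1))$.

Lemma 3 applies in both settings, since online $I\lesssim w^2\varepsilon^4/k$ forces $w/n_{\rm test}\to\infty$. Put $\xi_i=\widehat P_i-p_i$ and $A=\int g_\lambda|\mathcal Ff|^2\ge\|K*f\|_2^2$. For the second bound in (10), we show that after the change

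$$Z\ge\frac w2A-\int c(g_\lambda)-\big(O(\alpha)+o_P(1)\big)\,w(A+s). \tag{11}$$

This suffices for small $\alpha$, because $|\mathcal Ff|^2\in\mathcal V$, $\inf_{\mathcal V}\int g_\lambda v\lesssim s$, and $ws\asymp I$. Markov's inequality converts joint probability into probability given $\mathcal D$.

*Offline.* We have $G=K*(f+\xi_1-\xi_0)$. Apply Lemma 3(i) to $K$ and $K*K$. Up to errors $o_P(s+\|K*f\|_2^2)$,

$$-\int G\,d\xi_0=\frac{K(0)}n,\qquad\int Gf=\|f\|_K^2,\qquad\|G\|_2^2=\|K*f\|_2^2+\frac2n\|K\|_2^2 .$$

Since $p_0\le1$,

$$\log\mathbb E_0\exp\Delta\le-\int G\,d\xi_0-\frac{K(0)}n-\alpha\|G\|_2^2\le o_P(s).$$

This proves the first bound in (10).

Next, $\|K*f\|_\infty\lesssim\mu_0\|f\|_\infty\to0$, so $\|G\|_\infty=o_P(1)$ by Lemma 3(ii). Using $\log(1+G+G^2/2)=G+O(|G|^3)$ and $\|K\|_2^2/n\lesssim s$, we get

$$\mathbb E_1\Delta\ge\frac A2-\frac{\|K\|_2^2}n-\big(O(\alpha)+o_P(1)\big)(A+s).$$

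Here $w\|K\|_2^2/n=\int c(g_\lambda)$. Finally, $\operatorname{Var}_1Z\lesssim w\|G\|_2^2=O_P(w(A+s))$ and $ws\to\infty$. This gives (11).

*Online, after the change.* Lemma 3(i) gives

$$\|\widehat P-\widehat P_0\|_K^2=A+K(0)(1/w+1/n)+o_P(A+s).$$

Condition (4) holds with probability $1-o(1)$, by Lemma 3(ii) and $\|K*f\|_\infty\to0$. Substituting in (3), with $K(0)=\int\lambda$, gives (11).

*Online, before the change.* For $\kappa>1$ close to $1$ and $0\le t\le w$, let $K_t$ be the kernel with Fourier transform

$$\lambda_t=\frac{\lambda}{w-\kappa(w-t)\lambda}.$$

Then $\lambda_{t-1}-\lambda_t=\kappa\lambda_{t-1}\lambda_t\ge\kappa\lambda_t^2$. Moreover $w\lambda_t=\lambda(1+\phi_t)$, where the $\phi_t$, as functions of $\sigma\omega$, lie in a bounded subset of Schwartz space. Hence $\|K_t*P\|_\infty\le(C/w)\|K*P\|_\infty$ for every finite signed measure $P$, with $C$ uniform over $\kappa$ near $1$. Take $\kappa=\exp(4C\alpha)$ and define

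$$S_t=\sum_{i\le t}(\delta_{x_i}-p_0)-w\xi_0,\qquad F_t=\tfrac12\|S_t\|_{K_t}^2,\qquad G_t=K_t*(S_{t-1}-p_0).$$

Then $F_w$ is the first term of (3), and Lemma 3(i) gives

$$F_0=\frac w{2n}\int\frac\lambda{1-\kappa\lambda}+o_P(I).$$

We have $S_{t-1}=\sum_{i<t}(\delta_{x_i}-\widehat P_0)-(w-t+1)\xi_0$ and $\|K*\xi_0\|_\infty=o_P(1)$. So, with probability $1-o(1)$ over $\mathcal D$, condition (4) up to time $t-1$ implies $\|G_t\|_\infty\le2C\alpha$. In that case

$$\log\int\exp(G_t)\,p_0\le\int G_tp_0+\tfrac12\sqrt\kappa\,\|G_t\|_2^2 .$$

Since $F_t=\frac12\|S_{t-1}-p_0\|_{K_t}^2+G_t(x_t)+\frac12K_t(0)$, it follows that

$$2\log\mathbb E_0[\exp F_t\mid x_1,\dots,x_{t-1}]\le\|S_{t-1}\|_{K_t}^2-\|p_0\|_{K_t}^2+\sqrt\kappa\,\|G_t\|_2^2+K_t(0).$$

Now $\sqrt\kappa\,\|G_t\|_2^2\le\kappa\|K_t*S_{t-1}\|_2^2+C_\kappa\|K_t*p_0\|_2^2$. The last term is at most $\|p_0\|_{K_t}^2$ for large $w$, because $\lambda_t=O(1/w)$. As $\lambda_t+\kappa\lambda_t^2\le\lambda_{t-1}$, the right side of the display is at most $2F_{t-1}+K_t(0)$.

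Iterate this bound on the event (4), and use $\sum_{t=1}^w\lambda_t\le-\kappa^{-1}\log(1-\kappa\lambda)$. We obtain

$$
\log\mathbb E_0\exp Z\le o_P(I)+\int\Big[\frac w{2n}\Big(\frac\lambda{1-\kappa\lambda}-\frac\lambda{1-\lambda}\Big)+\frac{\log(1-\lambda)}2-\frac{\log(1-\kappa\lambda)}{2\kappa}\Big].
$$

The terms linear in $\lambda$ cancel. The integral is therefore $O(\alpha)(w/m)\int\lambda^2=O(\alpha)I$, which proves (10). ∎

### Proof of Theorems 1 and 2

For the upper bound, take $w=\lceil(1+6\eta)w_*\rceil$ with $\eta\le1/12$, and the filter of Lemma 2(ii). By Lemma 2(i),

$$(1-4\eta)I(w)\ge I(w_*)\ge\log(\gamma/w).$$

Lemma 1 applies, and $\eta$ is arbitrary.

For the lower bound, fix a small $\eta$, and let $w=\lfloor(1-2\eta)w_*\rfloor$ and $I=I(w)$. Then $I\to\infty$ and

$$\log(\gamma/w)-(1+\eta)I\ge\eta I(w_*)\to\infty. \tag{12}$$

Choose $h,r\in(0,1)$ near $1$, and $v$ from Lemma 2(iii), so that

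$$(2-r)h^{-3}\int e(v)\le(1+\eta/2)I. \tag{13}$$

**Step 1: the prior.** We take $p_0=h+\theta_0$ and $p_1=h+\tilde\theta+\zeta$.

Offline, $\theta_0$ and $\tilde\theta$ are independent with law $\mathcal G^\circ(v/2)$, and $\zeta=0$. Put $y_j=0$.

Online, split $v_j=y_j+z_j$ so that $e(v_j)=e_1(z_j)+e_2(y_j)$, and let $u_j=z_j/(2(1-r))$. Draw independently

$$\theta_0\sim\mathcal G^\circ(u),\qquad\theta''\sim\mathcal G(u),\qquad\zeta\sim\mathcal G^\circ(y),$$

and set $\tilde\theta=r\theta_0+\sqrt{1-r^2}\,\theta''$.

In both settings, the law of $p_1-p_0$ is within $o(1)$ of $\mathcal G(v)$ in total variation. By Lemma 4, $(p_0,p_1)\in\mathcal P$ with probability $1-o(1)$. Draw $\mathcal D$ from this pair.

Since $e(v_j)\lesssim ws/k$, relation (7) gives $k\Phi_n(\max v_j)\lesssim s$ offline. Online, it gives $k\Phi_n(\max u_j)\lesssim s$ and $k\Phi_w(\max y_j)\lesssim s$. So the hypothesis of Lemma 5 holds in every use below.

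**Step 2: transporting the posterior.** We construct $\theta_0'$ such that $(\theta_0',\mathcal D)$ has the same law as $(\theta_0,\mathcal D)$, and such that $\theta_\Delta=\tilde\theta-\theta_0'$ satisfies

$$\frac w2\|\theta_\Delta\|_2^2\le\frac{2-r}h\sum_j\big[e(v_j)-e_2(y_j)\big]+o_P(I). \tag{14}$$

Given $\mathcal D$, Lemma 5(i) approximates the conditional laws of $\theta_0$ and $\tilde\theta$ by two Gaussian laws. We couple these Gaussian laws as described below, and attach the optimal couplings at both ends by the gluing lemma [16, Ch. 1]. The optimal couplings can be chosen measurably in $\mathcal D$ [16, Cor. 5.22]. Then $\theta_\Delta$ differs from the difference of the two Gaussian vectors by a term of mean square $o(s)$. The variable $\zeta$ remains independent of everything else.

*Offline.* The Gaussian laws are $\mathcal N(\bar\theta_0,\Sigma)$ and $\mathcal N(\bar\theta_1,\Sigma)$, where $\bar\theta_i$ is computed from $\mathcal D_i$. Couple them by translation. By independence and Lemma 5(ii), $\langle\bar\theta_0,\bar\theta_1\rangle=O_P(s/\sqrt k)$. Lemmas 5(iii) and 4(i) then give

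$$\|\bar\theta_1-\bar\theta_0\|_2^2\le\sum_j\frac{v_j^2}{v_j+2h/n}+o_P(s),$$

which implies (14).

*Online.* The Gaussian laws are $\mathcal N(\bar\theta,\Sigma)$ and $\mathcal N(r\bar\theta,\Sigma')$, where $\Sigma'=r^2\Sigma+(1-r^2)U$. Couple them through one standard normal vector $\Xi$. Their difference is

$$(r-1)\bar\theta+(\Sigma'^{1/2}-\Sigma^{1/2})\Xi .$$

Let $a=h/n$. Consider an eigenvalue $ax$ of $U$, and put $t=2(1-r)x$. The corresponding eigenvalue of $(1-r)^2U^2(U+a)^{-1}+(\Sigma'^{1/2}-\Sigma^{1/2})^2$ is

$$
\frac a{1+x}\Big[\frac{t^2}4+x\Big(\sqrt{1+(1-r^2)x}-1\Big)^2\Big]\le(2-r)\,a\big(\sqrt{1+t}-1\big)^2 .
$$

The inequality uses $(1-r^2)x\le t$ and $t^2/4\le(1+t/2)(\sqrt{1+t}-1)^2$.

By Lemma 4(i), the ordered numbers $at$ are at most the ordered $z_j$. The eigenvalues above are therefore bounded by $2(2-r)e_1(z_j)/(hw)=O(s/k)$. In the squared norm of the difference, the quadratic form in $\Xi$ and the centered cross term thus have variance $O(s^2/k)$. Together with Lemma 5(iii), this proves (14).

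**Step 3: the evidence in $w$ observations.** Let $p_0'=h+\theta_0'$. Condition on $(\mathcal D,\theta_0,\theta_0',\tilde\theta)$. Restrict to the event, of probability $1-o(1)$, on which $\|\tilde\theta\|_\infty\le3\varepsilon_1$ and (14) holds with a deterministic remainder $o(I)$. On this event $\|\theta_\Delta\|_2^2\lesssim s$.

Let $\mathbb Q$ be the law of $w$ observations from $p_1$, averaged over $\zeta$. Let $\Lambda$ be its log-likelihood ratio against $(p_0')^{\otimes w}$. After $N$ observations, the predictive density under $\mathbb Q$ is

$$q_N=p_0'+\theta_\Delta+\hat\zeta_N,$$

where $\hat\zeta_N$ is the posterior mean of $\zeta$. This mean vanishes offline, and also for $N=0$.

Online, apply Lemma 5 with $q=h+\tilde\theta$ and $u=y$. Means differ by at most $\mathsf W_2$, so part (i) lets us replace $\hat\zeta_N$ by its linear approximation. Part (ii) bounds the inner product with $\theta_\Delta$, and part (iii) bounds the squared norm. For $1\le N<w$, we obtain

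$$\mathbb E_{\mathbb Q}\Big(\|q_N-p_0'\|_2^2-\|\theta_\Delta\|_2^2-\sum_j\frac{y_j^2}{y_j+h/N}\Big)_+=o(s)+O(s/\sqrt N).$$

Furthermore,

$$\frac12\sum_{N=1}^{w-1}\frac{y^2}{y+h/N}\le\frac1{2h}\int_0^w\frac{ty^2}{1+ty}\,dt=\frac{e_2(y)}h .$$

Both $q_N$ and $p_0'$ equal $h+O(\varepsilon_1)$ on $Q$. Hence the increment $\log(q_N/p_0')(x_{N+1})$ of $\Lambda$ has conditional mean at most $(1+o(1))\|q_N-p_0'\|_2^2/(2h)$, and conditional variance $O(\|q_N-p_0'\|_2^2)$. The martingale part of $\Lambda$ is therefore $O_P(\sqrt I)$. Combining these bounds with (8), (13) and (14) gives

$$\mathbb Q\big(\Lambda>(1+\eta)I\big)=o(1). \tag{15}$$

**Step 4: from evidence to delay.** Consider any procedure that attains a delay $W$ in the sense of Section II. Since $(p_0',\mathcal D)$ has the law of $(p_0,\mathcal D)$, its run length on a stream from $p_0'$ satisfies $\mathbb E_{p_0'}[T\mid\mathcal D]\ge\gamma$ with probability at least $1-\delta-o(1)$.

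On this event we use Lai's change-of-measure argument [2]. There is a time $\nu$ with $\mathbb P_{p_0'}(T\ge\nu)>0$ and

$$\mathbb P_{p_0'}(T<\nu+w\mid T\ge\nu)\le2w/\gamma .$$

Otherwise, summing over consecutive blocks of length $w$ would give $\mathbb E_{p_0'}T\le\gamma/2$. Take the least such $\nu$; it does not depend on $\zeta$.

Let $\pi(\zeta)$ be the same conditional probability when the stream switches from $p_0'$ to $p_1$ at time $\nu$. By (12) and (15),

$$\mathbb E_\zeta\,\pi(\zeta)\le\frac{2w}\gamma\exp\big((1+\eta)I\big)+\mathbb Q\big(\Lambda>(1+\eta)I\big)=o(1).$$

The mean delay over histories from $p_0'$ with $T\ge\nu$ is at least $(1-\pi(\zeta))w$. The densities $p_0$ and $p_0'$ have the same null sets, so they give the same essential supremum over histories. Hence, for the true pair $(p_0,p_1)$,

$$\mathrm{WADD}\ge(1-o(1))w\quad\text{with probability at least }1-\delta-o(1).$$

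Also $\mathrm{WADD}\le W$ with probability at least $1-\delta-o(1)$. As $\delta<1/2$, the two events intersect. Thus $W\ge(1-2\eta-o(1))w_*$, and $\eta$ is arbitrary. ∎

### Proof of Corollary 1

For $w\ge1$ we have $I(w)\ge wI(1)\gtrsim w\varepsilon^4/k$, while $I(1)\le\varepsilon^2/2$. Hence $1\le w_*\lesssim k\varepsilon^{-4}\log\gamma$. It follows that $\log(\gamma/w_*)\sim\log\gamma$, and Assumption 1 holds.

Here $\mu_0\to0$, so by Lemma 2(i) only small values of $g$ matter. For these, $c(g)=(1+o(1))c_2g^2$, with $c_2=w/(4n)$ offline and $c_2=w/(2n)+1/4$ online. Write the resulting objective as $w\mu A_1/2-c_2\mu^2A_2$. Its maximum over $\mu$ is

$$
\frac{wn}4\cdot\frac{A_1^2}{A_2}\quad\text{(offline)},\qquad\frac{w^2n}{4(2w+n)}\cdot\frac{A_1^2}{A_2}\quad\text{(online)}. \tag{16}
$$

For the choices below, the maximizing $\mu$ has order $\mu_0$.

(a) In (5),

$$A_1=\varepsilon^2\big(1-(\ell J)^{-2\beta}\big),\qquad A_2=\frac{J^d}{(4\pi)^{d/2}\Gamma(d/2+1)}\cdot\frac{8\beta^2}{(d+2\beta)(d+4\beta)} .$$

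Over $J>1/\ell$, the ratio $A_1^2/A_2$ is largest at $(\ell J)^{2\beta}=1+4\beta/d$, where it equals $C_{\beta,d}\,\varepsilon^4/k$. Equating (16) to $\log\gamma$ gives (1).

(b) Take a single-level filter with $g_\lambda=(1+o(1))\mu\exp(-\sigma^2|\omega|^2/2)$. Then $A_2=(4\pi\sigma^2)^{-d/2}$. In the infimum defining $I_\lambda$, we may assume $\int v=\varepsilon^2$. For $\beta\ge1$, two applications of Jensen's inequality give

$$\int|\omega|^2v\le\varepsilon^2/\ell^2,\qquad\int\exp(-\sigma^2|\omega|^2/2)\,v\ge\varepsilon^2\exp(-t^2/2).$$

Equality is approached by concentrating $v$ near $|\omega|=1/\ell$. Thus $A_1=\varepsilon^2\exp(-t^2/2)$, and $A_1^2/A_2=(4\pi t^2)^{d/2}\exp(-t^2)\,\varepsilon^4/k$. Lemma 1, with $\eta$ arbitrarily small, gives the stated delays. The constant is largest at $t^2=d/2$.

The upper bounds used $\|f\|_\infty\le\rho$ only through $\mu_0\|f\|_\infty\to0$, which now holds automatically. The lower bounds persist on a larger class. ∎

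### Proof of Proposition 1

We use Ingster's second-moment method [18]. Let $\theta,\theta'$ be independent with law $\mathcal G^\circ(v)$. Consider the likelihood ratio of $n$ samples from $h+\theta$, averaged over $\theta$, against $n$ samples from $h$. Its second moment is

$$\mathbb E\big(1+\langle\theta,\theta'\rangle/h\big)^n\le\mathbb E\exp\big(n\langle\theta,\theta'\rangle/h\big)\le(1+o(1))\det\big(\mathbf I-n^2U^2/h^2\big)^{-1/2}.$$

This tends to $1$, because $n^2\operatorname{tr}U^2\lesssim n^2\varepsilon^4/k\to0$. Hence the random pairs $(h,h+\theta)$ and $(h+\theta,h)$ induce laws of $\mathcal D$ at total variation distance $o(1)$. Both pairs lie in $\mathcal P$ with probability $1-o(1)$.

Under the first pair, the ARL guarantee gives $\mathbb E_h[T\mid\mathcal D]\ge\gamma$. Under the second, the delay guarantee at $\nu=1$ gives $\mathbb E_h[T\mid\mathcal D]\le W$. Each event has probability at least $1-\delta-o(1)$, so they intersect, and $W\ge\gamma$. ∎
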